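\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\Ent}{\mathrm{Ent}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large What the endpoints of a stationary Markov chain know about its additive functionals}

\bigskip

Abstract
\end{center}

Let $S_n$ be a centered additive functional of a stationary ergodic Markov chain $(\xi_n)$, with variance $O(n)$. We show that $E(S_n|\xi_0,\xi_n)$ is the partial sum of a cocycle, up to $o(\sqrt n)$ in $\LL^2$. The rest of $S_n$ is a martingale which satisfies the invariance principle conditionally on both endpoints, in probability. If the chain is reversible and Liouville, and its one-step laws satisfy a zero-one law, then the cocycle is negligible and the Kipnis--Varadhan theorem holds for bridges in the same sense. This covers all reversible, ergodic, translation invariant, finite range particle systems on $\Z^d$ with a finite alphabet. A trivial two-sided tail sigma field is not enough to make the cocycle negligible.

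\smallskip

\noindent\textit{Keywords:} Markov bridges, random centering, cocycles, Liouville property, interacting particle systems.

\smallskip

\noindent\textit{Mathematics Subject Classification} (2020): 60F17, 60J05, 60G10, 60K35.

\section{Introduction}

Consider the partial sums $S_n$ of a centered function of a stationary ergodic Markov chain, and suppose that $E(S_n^2)=O(n)$. When the chain is reversible, the invariance principle holds by the theorem of Kipnis and Varadhan (1986). For totally ergodic chains, reversible or not, Peligrad (2020a) proved the central limit theorem (CLT) for $S_n-E(S_n|\xi_0,\xi_n)$. She also showed that the random centering $E(S_n|\xi_0,\xi_n)$ can be omitted for absolutely regular and for interlaced mixing chains. Conditions on its size are studied in Peligrad (2020b).

In these works the random centering is an error term. Here we ask what it is. It is the best estimate of $S_n$ available to someone who sees only the first and the last state, so we are asking how much of the fluctuation of $S_n$ is recorded in these two states. A CLT for $S_n$ does not settle this, since $S_n$ may be asymptotically normal and also a function of the endpoints.

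According to Lemma 4 in the arXiv version of Peligrad (2023), the centering is negligible whenever the two-sided tail sigma field is trivial. The examples in Subsection 2.2 show that this lemma is not correct as stated, even for reversible chains. (The Skorohod representation used in its proof does not keep the second coordinate fixed.) We use no result of that paper. However, the sigma fields $\cap_n(\F_{-m}\vee\F^n)$ which appear in the proof of the lemma lead to the condition that we use.

Our first result is that $S_n$ splits canonically into a martingale, which the endpoints asymptotically do not see, and the sum of a cocycle, which is determined by the past and the last state. No assumption on the chain is needed beyond ergodicity. This identifies the centering and gives a variational formula for the variance in the CLT of Peligrad (2020a). It also removes total ergodicity from that theorem and strengthens it to a conditional invariance principle.

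We then show that for a large class of reversible chains the endpoints see nothing. For instance, take the Glauber dynamics of the Ising model in a translation invariant pure phase, at any temperature, or the symmetric simple exclusion process in equilibrium. Revealing the entire initial and final configurations does not change the Brownian limit of any additive functional with variance $O(n)$. The proof uses no mixing rate and no estimate on transition probabilities.

Several ingredients are borrowed. Averaging the increments of a Doob martingale is a known way to obtain martingale approximations (Zhao and Woodroofe (2008), Gordin and Peligrad (2011)). Erschler and Karlsson (2010) use limiting procedures of a related kind to construct homomorphisms from random walks on groups. The entropy criterion for the Liouville property is due to Derriennic (1980) and Kaimanovich and Vershik (1983); see Benjamini and Curien (2012) for random environments. Entropy per site was applied to conditional ergodicity by Rebeschini and van Handel (2015).

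\section{Results}

Throughout, $(\xi_n)_{n\in\Z}$ is a stationary ergodic Markov chain on a Polish space $S$, with kernel $P(x,\cdot)$ and marginal law $\pi$. It is realized on $S^{\Z}$, with shift $T$. We put
\[
\F_n=\sigma(\xi_k,k\le n),\qquad \F^n=\sigma(\xi_k,k\ge n),\qquad \G_n=\F_0\vee\sigma(\xi_n).
\]
All sigma fields are completed, and $\|\cdot\|$ is the norm of $\LL^2$. For a random variable $Y$ let $S_n(Y)=\sum_{i=1}^nY\circ T^{i-1}$. We fix $f\in\LL^2(\pi)$ with $\int f\,d\pi=0$, write $X=f(\xi_1)$ and $S_n=S_n(X)$, and consider the condition
\begin{equation}
\sup_n\frac{E(S_n^2)}{n}<\infty. \label{var}
\end{equation}
By the Markov property, $E(Y|\G_n)=E(Y|\F_0\vee\F^n)=E(Y|\xi_0,\xi_n)$ for every integrable function $Y$ of $\xi_0,\dots,\xi_n$.

We call $B\in\LL^2(\F_1)$ a \emph{cocycle} if $S_n(B)$ is $\G_n$-measurable for every $n\ge1$. The simplest examples are the gradients $g(\xi_1)-g(\xi_0)$. For the environment seen by a random walk in an aperiodic medium on $\Z^d$, the coordinates of the step are cocycles. Let $\C$ be the space of cocycles, and put
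\[
\M=\{D\in\LL^2(\F_1):E(D|\F_0)=0\},\qquad \Hc=\C\cap\M .
\]
These are closed subspaces of $\LL^2$. We call the elements of $\Hc$ \emph{harmonic cocycles} and denote by $\Pi$ the orthogonal projection on $\Hc$.

Let $W_n^Y\in C[0,1]$ be the polygonal line through the points $(k/n,S_k(Y)/\sqrt n)$, $0\le k\le n$, and let $W$ be a standard Brownian motion. We say that $Y$ satisfies the \emph{invariance principle for bridges} with variance $c^2$ if
\begin{equation}
E\left|E(\varphi(W_n^Y)|\xi_0,\xi_n)-E\varphi(cW)\right|\to0 \label{bridge}
\end{equation}
for all bounded Lipschitz functions $\varphi$ on $C[0,1]$. Thus the conditional laws converge in probability. We make no claim about almost sure convergence.

\begin{theorem}
\label{ThDec}Assume (\ref{var}). There is a unique decomposition $X=D+B$ with $B\in\C$, $D\in\M$ and $\Pi D=0$. It satisfies
\begin{equation}
\|E(S_n|\xi_0,\xi_n)-S_n(B)\|=o(\sqrt n). \label{center}
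\end{equation}
Moreover, $D$ satisfies the invariance principle for bridges with variance $c^2=\|D\|^2$, and
\begin{equation}
c^2=\lim_{n\to\infty}\frac{\|S_n-E(S_n|\xi_0,\xi_n)\|^2}{n}
=\min\{\|D'\|^2:D'\in\M,\ X-D'\in\C\}. \label{c2}
\end{equation}
\end{theorem}

A cocycle may depend on the whole past. For a walk on a tree, an example is the increment of the Busemann function of the boundary point from which the walk came. Dependence on the past can be avoided under the \emph{Liouville property}
\begin{equation}
\bigcap_{n\ge1}(\F_0\vee\F^n)=\F_0. \tag{L}
\end{equation}
By reverse martingale convergence, (L) is equivalent to
\begin{equation}
E(Y|\xi_0,\xi_n)\to E(Y|\xi_0)\ \text{ in }\LL^1 \label{L2}
\end{equation}
for all $k$ and all bounded functions $Y$ of $\xi_0,\dots,\xi_k$. It suffices to check (\ref{L2}) along a subsequence. Condition (L) does not follow from the triviality of $\cap_n\F^n$; see von Weizs\"acker (1983) on exchanging intersections and suprema.

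Let $\T_d=\cap_n(\F_{-n}\vee\F^n)$ be the two-sided tail sigma field. Under (L) we have $\T_d\subset\cap_n(\F_{-m}\vee\F^n)=\F_{-m}$ for all $m$. Hence
\begin{equation}
\text{(L) and }\|P^ng-\pi(g)\|\to0\text{ for all }g\in\LL^2(\pi)\ \Longrightarrow\ \T_d\text{ is trivial}. \label{Td}
\end{equation}

\begin{theorem}
\label{ThL}Assume (\ref{var}), and suppose that the chain or its time reversal satisfies (L). Then there is a square integrable variable $b(\xi_0,\xi_1)$ such that $\sum_{i=1}^nb(\xi_{i-1},\xi_i)$ is a.s.\ a function of $(\xi_0,\xi_n)$ for every $n$, and
\[
\Big\|E(S_n|\xi_0,\xi_n)-\sum_{i=1}^nb(\xi_{i-1},\xi_i)\Big\|=o(\sqrt n).
\]
\end{theorem}

For reversible chains we also use a zero-one law for a single step.

\medskip

\noindent(O) \emph{There is a countable group $\Gamma$ of Borel bijections of $S$ such that, for $\pi$-almost every $x$, the measure $P(x,\cdot)$ gives mass $0$ or $1$ to every $\Gamma$-invariant Borel set.}

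\medskip

\noindent The group need not preserve $\pi$ or commute with $P$.

\begin{theorem}
\label{ThRev}Suppose that the chain is reversible.\newline
(i) We have $\|E(S_n|\xi_0,\xi_n)\|=o(\sqrt n)$ for every $f$ satisfying (\ref{var}) if and only if $E(Z|\xi_1)=0$ for every $Z\in\Hc$. In this case, for every such $f$, the variable $X$ satisfies the invariance principle for bridges with variance $\sigma^2=\lim_nE(S_n^2)/n$.\newline
(ii) The equivalent statements in (i) hold if (L) and (O) are satisfied.
\end{theorem}

\subsection{Two classes of Markov chains satisfying (L) and (O)}

\textbf{Interacting particle systems}

Let $S=A^{\Z^d}$ with $A$ finite. Suppose that $P(x,\cdot)$ is the law of $F(x,\omega)$, where $\omega=(\omega_v)_{v\in\Z^d}$ is an i.i.d.\ field and $F$ is a measurable map which commutes with translations. We call $F$ \emph{local} if, for $\pi$-almost every $x$ and every $v$, replacing $\omega_v$ by an independent copy changes a.s.\ only finitely many coordinates of $F(x,\omega)$.

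\begin{theorem}
\label{ThIPS}In this setting, if $\pi$ is translation invariant, then (L) holds. If $F$ is local, then (O) holds.
\end{theorem}

Every translation invariant particle system with a finite alphabet and finite range, observed at integer times, is of this form with a local $F$. This is the graphical construction (Harris (1972)): $\omega_v$ is the marked Poisson process of updates at $v$ during one unit of time, and in finite time a discrepancy reaches only finitely many sites. So Theorem \ref{ThL} applies to each translation invariant stationary law for which the chain is ergodic. Theorem \ref{ThRev}(ii) applies when this law is also reversible.

Two examples are Glauber dynamics with positive rates, started from a translation invariant extremal Gibbs measure, and symmetric simple exclusion, started from a Bernoulli measure. Both are ergodic. Indeed, an invariant function has zero Dirichlet form, so it is constant by tail triviality in the first case and by the Hewitt--Savage law in the second. For exclusion with density $\rho$ in dimension $d\ge3$, the function $f(x)=x(0)-\rho$ satisfies (\ref{var}), because its covariances are proportional to the return probabilities of a transient walk.

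\bigskip

\noindent\textbf{Random walks in random environments}

Suppose that a countable group $\Gamma$ acts on $S$ by Borel maps and that $P(x,\cdot)$ is carried by the orbit of $x$. Then (O) is immediate. Let $h_n$ be the expected Shannon entropy of the discrete law $P^n(\xi_0,\cdot)$. If $h_n$ is finite and $h_n=o(n)$, then (L) holds by the classical entropy argument. Namely, the mutual information between $(\xi_1,\dots,\xi_k)$ and $\xi_n$ given $\xi_0$ equals $h_n-h_{n-k}$. This tends to $0$ along a subsequence, and Pinsker's inequality gives (\ref{L2}).

For bounded steps on $\Z^d$ we have $h_n=O(\log n)$. Hence Theorem \ref{ThRev}(ii) applies to the environment seen by the nearest neighbor walk among any stationary ergodic positive conductances with finite mean. For an aperiodic environment, conditioning on $(\xi_0,\xi_n)$ means conditioning on the environment and on the final position.

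\subsection{Three chains whose endpoints remember}

We do not claim that (L) and (O) are necessary in Theorem \ref{ThRev}. But none of the three hypotheses, reversibility, (L) and (O), can be dropped or replaced by the triviality of $\T_d$. Below, $(\varepsilon_n)$ are independent fair signs.

\medskip

\noindent\textbf{(a) A rotation.} Let $\xi_n=(\varepsilon_n,\theta_n)$, where $\theta_n=\theta_{n-1}+\alpha\varepsilon_n$ in $\mathbb{R}/\Z$, $\alpha$ is irrational, and $\theta_0$ is uniform and independent of the signs. Take $f(\varepsilon,\theta)=\varepsilon$.

\medskip

\noindent\textbf{(b) A scenery on a tree.} Let $(x(h))$ be independent fair signs indexed by the free group on two generators. Let $(g_n)$ be an independent simple random walk on this group, started at the identity $e$, with holding probability $1/2$. Take $\xi_n=x(g_n\,\cdot)$ and $f(x)=x(e)$.

\medskip

\noindent\textbf{(c) Spins with a common clock.} Let $\xi_n=(\varepsilon_n,\theta_n)$, where $\theta_0$ is uniform on $\{-1,1\}^{\mathbb{N}}$ and independent of the signs, and $\theta_n(j)=\theta_{n-1}(j)\kappa_n(j)$. Given $\theta_0$ and $(\varepsilon_n)$, the $\kappa_n(j)$ are independent signs with mean $\exp(-3-\varepsilon_{n-1}-\varepsilon_n)$. Take $f(\varepsilon,\theta)=\varepsilon$.

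\begin{proposition}
\label{PropEx}In each of these examples $\T_d$ is trivial, (\ref{var}) holds, and
\[
\|E(S_n|\xi_0,\xi_n)\|^2\ge n/4 .
\]
In (a) and (c) we even have $E(S_n|\xi_0,\xi_n)=S_n$. Chain (a) satisfies (L) and (O). Chain (b) is reversible and satisfies (O). Chain (c) is reversible and satisfies (L).
\end{proposition}

\section{Proofs}

Theorem \ref{ThRev} uses the following form of Theorem 1.3 in Kipnis and Varadhan (1986). The description of $H$ comes from their construction by resolvents. Their spectral condition follows from (\ref{var}) by Fatou's lemma.

\begin{theorem}
\label{ThKV}Suppose that the chain is reversible and (\ref{var}) holds. There is $H\in\M$, an $\LL^2$ limit of variables $H_g=g(\xi_1)-Pg(\xi_0)$ with $g\in\LL^2(\pi)$, such that $\|S_n-S_n(H)\|=o(\sqrt n)$ and $\max_{k\le n}|S_k-S_k(H)|/\sqrt n\to0$ in probability.
\end{theorem}

We also need four lemmas. Let $\Phi\in\LL^2(\F_n)$ with $E(\Phi|\F_0)=0$. Define $\Delta_1,\dots,\Delta_n\in\M$ by
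\[
\Delta_i\circ T^{i-1}=E(\Phi|\F_i)-E(\Phi|\F_{i-1}),
\]
and put $A_n\Phi=n^{-1}\sum_{i=1}^n\Delta_i$. By the orthogonality of martingale differences,
\begin{equation}
\|A_n\Phi\|^2\le\frac{\|\Phi\|^2}{n},\qquad E(D\,A_n\Phi)=\frac{E(S_n(D)\Phi)}{n}\quad\text{for }D\in\M. \label{An}
\end{equation}

\begin{lemma}
\label{LemAv}Let $\Phi_n\in\LL^2(\F_n)$ satisfy $E(\Phi_n|\F_0)=0$ and $\|\Phi_n\|^2=O(n)$. Let $g\in\LL^2(\pi)$ and $Y=g(\xi_1)$, and suppose that $\Phi_n-S_n(Y)$ is $\G_n$-measurable for every $n$. Then $(A_n\Phi_n)$ is bounded in $\M$, and each of its weak limit points $Z$ satisfies $Z-Y\in\C$.
\end{lemma}

\textbf{Proof of Lemma \ref{LemAv}.} Boundedness follows from (\ref{An}). For $0\le j\le n$, the variable $\Phi_n-S_j(Y)$ is $\F_0\vee\F^j$-measurable. By the Markov property, $E(\Phi_n|\F_j)-S_j(Y)$ is therefore $\G_j$-measurable.

Fix $k$ and let $0\le i\le n-k$. Subtracting the case $j=i$ from the case $j=i+k$ gives a variable which is $\F_i\vee\sigma(\xi_{i+k})$-measurable. After composing with $T^{-i}$, we see that
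\[
\sum_{j=1}^k\Delta_{i+j}\circ T^{j-1}-S_k(Y)
\]
is $\G_k$-measurable, where the $\Delta$'s are those of $\Phi_n$. Sum over $i$ and divide by $n$. The result differs from $S_k(A_n\Phi_n-Y)$ by $k(k-1)$ terms of norm at most $\|\Phi_n\|/n$ and by $(k-1)S_k(Y)/n$. So the bounded operator $Q_kV=S_k(V)-E(S_k(V)|\G_k)$ satisfies
\[
\|Q_k(A_n\Phi_n-Y)\|\le k^2(\|\Phi_n\|+\|Y\|)/n\to0 .
\]
Since $Q_k$ is weakly continuous, $Q_k(Z-Y)=0$. This holds for every $k$. $\square$

\begin{lemma}
\label{LemProj}For every $D\in\M$ we have $\|E(S_n(D)|\G_n)-S_n(\Pi D)\|=o(\sqrt n)$.
\end{lemma}

\textbf{Proof of Lemma \ref{LemProj}.} Since $S_n(\Pi D)$ is $\G_n$-measurable, we may assume that $\Pi D=0$. Apply Lemma \ref{LemAv} to $\Phi_n=E(S_n(D)|\G_n)$ and $g=0$. All weak limit points of the bounded sequence $(A_n\Phi_n)$ lie in $\Hc$, so they are orthogonal to $D$. By (\ref{An}),
\[
\frac{\|\Phi_n\|^2}{n}=\frac{E(S_n(D)\Phi_n)}{n}=E(D\,A_n\Phi_n)\to0.\qquad\square
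\]

\begin{lemma}
\label{LemTwo}If the time reversal of the chain satisfies (L), then every $B\in\C$ is a function of $(\xi_0,\xi_1)$, and $S_n(B)$ is a function of $(\xi_0,\xi_n)$.
\end{lemma}

\textbf{Proof of Lemma \ref{LemTwo}.} The hypothesis says that $\cap_k(\F_{-k}\vee\F^0)=\F^0$. The variable $B\circ T^k=S_{k+1}(B)-S_k(B)$ is $\F_0\vee\F^k$-measurable. So $B$ is $\F_{-k}\vee\F^0$-measurable for all $k$, and hence $\F^0$-measurable. The Markov property now gives $B=E(B|\F_1)=E(B|\xi_0,\xi_1)$, and then $S_n(B)=E(S_n(B)|\G_n)=E(S_n(B)|\xi_0,\xi_n)$. $\square$

\bigskip

The last lemma excludes cocycles which are symmetric in time. On a graph one would use a walk which steps from $x$ to $y$ and back. A particle system a.s.\ does not return to its initial configuration, so we argue differently.

\begin{lemma}
\label{LemSym}Suppose that the chain is reversible and satisfies (O). Let $s$ and $u$ be real Borel functions on $S^2$ such that $s(x,y)=s(y,x)$ and
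\[
s(\xi_0,\xi_1)+s(\xi_1,\xi_2)=u(\xi_0,\xi_2)\quad\text{a.s.}
\]
Then $s(\xi_0,\xi_1)$ is a.s.\ constant.
\end{lemma}

\textbf{Proof of Lemma \ref{LemSym}.} Given $\xi_1=y$, the states $\xi_0$ and $\xi_2$ are independent with law $P(y,\cdot)$. So for all $y$ in a set $S'$ with $\pi(S')=1$,
\begin{equation}
s(x,y)+s(x',y)=u(x,x')\quad\text{for }P(y,\cdot)^{\otimes2}\text{-a.e. }(x,x'). \label{sym}
\end{equation}
Fix $\gamma\in\Gamma$, and let $\pi_\gamma$ be the law of $\gamma^{-1}\xi_1$. The laws of $(\xi_0,\xi_1)$ and of $(\xi_0,\gamma^{-1}\xi_1)$ are
\[
m(dx,dy)=\pi(dy)P(y,dx),\qquad m_\gamma(dx,dy)=\pi_\gamma(dy)P(\gamma y,dx).
\]
Disintegrate their minimum, which may be zero, as $(m\wedge m_\gamma)(dx,dy)=\nu(dy)\nu_y(dx)$. It is dominated by both measures. Hence, for $\nu$-almost every $y$, both $y$ and $\gamma y$ belong to $S'$, and $\nu_y$ is absolutely continuous with respect to both $P(y,\cdot)$ and $P(\gamma y,\cdot)$.

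For such $y$ put $\delta(x)=s(x,y)-s(x,\gamma y)$. Subtracting (\ref{sym}) at $\gamma y$ from (\ref{sym}) at $y$ gives $\delta(x)+\delta(x')=0$ for $\nu_y^{\otimes2}$-almost every $(x,x')$. This forces $\delta=0$, $\nu_y$-a.e. Therefore $m\wedge m_\gamma$ vanishes on
\[
K=\{(x,y):s(x,y)\ne s(x,\gamma y)\}.
\]
So we can write $K=K'\cup K''$ with $m(K')=m_\gamma(K'')=0$. The set
\[
N_\gamma=K'\cup\{(x,\gamma y):(x,y)\in K''\}
\]
is $m$-null, and so is $N=\cup_{\gamma}N_\gamma$. By construction, $s(x,y)=s(x,\gamma y)$ whenever $\gamma\in\Gamma$ and neither $(x,y)$ nor $(x,\gamma y)$ is in $N$.

Take $x$ for which (O) holds and the section $N_x$ is $P(x,\cdot)$-null. For real $t$, the set $\Gamma\{y\notin N_x:s(x,y)\le t\}$ is Borel and invariant. Outside $N_x$ it coincides with $\{y:s(x,y)\le t\}$. By (O), $s(x,\cdot)$ is then $P(x,\cdot)$-a.s.\ equal to a constant $a(x)$. Symmetry and reversibility give $a(\xi_0)=s(\xi_0,\xi_1)=a(\xi_1)$ a.s., so $a$ is constant by ergodicity. $\square$

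\bigskip

\textbf{Proof of Theorem \ref{ThDec}.} Put $R_n=S_n-E(S_n|\G_n)$. By (\ref{var}), Lemma \ref{LemAv} applies with $\Phi_n=R_n$ and $g=f$. It gives $Z\in\M$ with $X-Z\in\C$. We take $D=Z-\Pi Z$ and $B=X-D$.

If $D'\in\M$ and $X-D'\in\C$, then $D'-D\in\Hc$. This proves uniqueness, and shows that the minimum in (\ref{c2}) is $\|D\|^2$. Since $S_n(B)$ is $\G_n$-measurable,
\[
E(S_n|\xi_0,\xi_n)-S_n(B)=S_n(D)-R_n=E(S_n(D)|\G_n).
\]
By Lemma \ref{LemProj},
\begin{equation}
r_n:=\|S_n(D)-R_n\|/\sqrt n\to0. \label{rn}
\end{equation}
This gives (\ref{center}) and (\ref{c2}).

It remains to prove (\ref{bridge}) for $D$. We may assume that $\varphi$ is $1$-Lipschitz. Fix $m$, and put $k=[n/m]$ and $U_l=R_m\circ T^{(l-1)m}$. Let $W_{n,m}$ be the polygonal line through the points $(lm/n,(U_1+\dots+U_l)/\sqrt n)$, $0\le l\le k$, kept constant after time $km/n$.

The variables $U_l-S_m(D)\circ T^{(l-1)m}$ are martingale differences for $(\F_{lm})_l$, with variance $mr_m^2$. Also $\max_{i\le n}|D\circ T^{i-1}|/\sqrt n\to0$ in $\LL^2$, which controls the oscillation of $W_n^D$ within blocks. By Doob's inequality,
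\begin{equation}
\limsup_nE\sup_t|W_n^D(t)-W_{n,m}(t)|\le2r_m. \label{doob}
\end{equation}

Let $\mathcal{K}_n=\sigma(\xi_0,\xi_m,\dots,\xi_{km},\xi_n)$. Given $\mathcal{K}_n$, the variables $U_1,\dots,U_k$ are independent and centered, and the law of $U_l$ depends only on $(\xi_{(l-1)m},\xi_{lm})$. Let $\mathcal{I}_m$ be the invariant sigma field of $T^m$. By the ergodic theorem, for each $a\ge0$ the averages
\[
\frac1j\sum_{l=1}^jE\big(U_l^2\mathbf{1}_{\{|U_l|\ge a\}}\,\big|\,\xi_{(l-1)m},\xi_{lm}\big)
\]
converge a.s. Since $\mathcal{I}_m\subset\F_0\subset\G_m$, the limit is $E(R_m^2\mathbf{1}_{\{|R_m|\ge a\}}|\mathcal{I}_m)$. The case $a=0$ shows that the sums of the conditional variances grow linearly, with slope $V_m=E(R_m^2|\mathcal{I}_m)$. Letting $a\to\infty$ gives the Lindeberg condition a.s. Put $\psi(a)=E\varphi(aW)$. By the invariance principle for independent variables (Prokhorov (1956)), or by Kolmogorov's inequality where $V_m=0$,
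\begin{equation}
E(\varphi(W_{n,m})|\mathcal{K}_n)\to\psi\big(\sqrt{V_m/m}\big)\quad\text{a.s.} \label{prok}
\end{equation}

Using $\mathcal{I}_m\subset\F_0$ again, and then the ergodicity of $T$, we get
\[
E(S_m(D)^2|\mathcal{I}_m)=E(S_m(D^2)|\mathcal{I}_m)=\lim_jS_{jm}(D^2)/j=mc^2 .
\]
By (\ref{rn}) it follows that $V_m/m\to c^2$ in $\LL^1$. Since $\sigma(\xi_0,\xi_n)\subset\mathcal{K}_n$, relations (\ref{doob}) and (\ref{prok}) bound the upper limit of the left side of (\ref{bridge}) by
\[
2r_m+E\big|\psi\big(\sqrt{V_m/m}\big)-\psi(c)\big| .
\]
This tends to $0$ as $m\to\infty$. $\square$

\bigskip

\textbf{Proof of Theorem \ref{ThL}.} If the time reversal satisfies (L), combine (\ref{center}) with Lemma \ref{LemTwo}. If the chain itself satisfies (L), apply this case to the reversed chain, which is ergodic and satisfies (\ref{var}). Call the resulting function $b^*$. The sum of $f$ along the reversed path from $\xi_n$ to $\xi_0$ is $S_n-f(\xi_n)+f(\xi_0)$. So $b(x,y)=b^*(y,x)+f(y)-f(x)$ has the required properties. $\square$

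\bigskip

\textbf{Proof of Theorem \ref{ThRev}.} (i) Let $H$ be given by Theorem \ref{ThKV}, so that $\sigma=\|H\|$. By Lemma \ref{LemProj},
\begin{equation}
\lim_n\frac{\|E(S_n|\xi_0,\xi_n)\|^2}{n}=\|\Pi H\|^2. \label{PiH}
\end{equation}
For $Z\in\Hc$ we have $E(ZH_g)=E(Zg(\xi_1))$. So if $E(Z|\xi_1)=0$ for all $Z\in\Hc$, then $\Pi H_g=0$ for all $g$, and hence $\Pi H=0$.

Conversely, let $g\in\LL^2(\pi)$ and $f=g-Pg$. Then $S_n-S_n(H_g)=Pg(\xi_0)-Pg(\xi_n)$, so (\ref{var}) holds and $H=H_g$. If the limit in (\ref{PiH}) vanishes for all these $f$, then $E(Zg(\xi_1))=0$ for all $g$ and all $Z\in\Hc$.

When $\Pi H=0$, Theorem \ref{ThKV}, (\ref{PiH}) and (\ref{rn}) give $\|S_n(H-D)\|=o(\sqrt n)$, that is, $H=D$. By Theorem \ref{ThDec}, $H$ satisfies (\ref{bridge}) with $c=\sigma$. The maximal estimate in Theorem \ref{ThKV} transfers this to $X$.

(ii) Let $Z\in\Hc$. The chain is its own time reversal, so by Lemma \ref{LemTwo} we have $Z=z(\xi_0,\xi_1)$ and
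\[
z(\xi_0,\xi_1)+z(\xi_1,\xi_2)=w(\xi_0,\xi_2)\quad\text{a.s.}
\]
for some Borel functions $z$ and $w$. By reversibility, the same identity holds with $\xi_0$ and $\xi_2$ exchanged. Adding the two identities, we see that Lemma \ref{LemSym} applies to $s(x,y)=z(x,y)+z(y,x)$. Thus $s(\xi_0,\xi_1)$ equals its mean, which is $0$. Therefore
\[
E(Z|\xi_1)=-E(z(\xi_1,\xi_0)|\xi_1)=0,
\]
where the last equality follows from $E(Z|\xi_0)=0$ by reversibility. $\square$

\bigskip

\textbf{Proof of Theorem \ref{ThIPS}.} Realize the chain as $\xi_n=F(\xi_{n-1},\omega^n)$, $n\ge1$, where the $\omega^n$ are independent copies of $\omega$, independent of $\xi_0$. Write $\Ent$ for Shannon entropy, $I$ for mutual information, $\Lambda_L=[-L,L]^d\cap\Z^d$, and $\xi_n^\Lambda$ for the restriction of $\xi_n$ to $\Lambda$. The function $\Lambda\mapsto\Ent(\xi_n^\Lambda|\xi_0)$ is subadditive and translation invariant. So the limit
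\[
a_n=\lim_{L\to\infty}\frac{\Ent(\xi_n^{\Lambda_L}|\xi_0)}{|\Lambda_L|}
\]
exists, and $0\le a_n\le\log|A|$. By the Markov property and stationarity, for $k<n$,
\begin{equation}
I(\omega^1,\dots,\omega^k;\xi_n^\Lambda\,|\,\xi_0)=\Ent(\xi_n^\Lambda|\xi_0)-\Ent(\xi_{n-k}^\Lambda|\xi_0). \label{info}
\end{equation}
In particular $(a_n)$ is nondecreasing, and so it converges.

Let $U$ be a real function, with finitely many values, of the variables $\omega_v^i$ with $i\le k$ and $v\in\Lambda_r$. Let $J=\Lambda_L\cap(2r+1)\Z^d$. The translates $U_v$, $v\in J$, are i.i.d.\ and independent of $\xi_0$. For every $R$, translation invariance and the subadditivity of conditional entropy give
\begin{align*}
|J|\,\big(\Ent(U)-\Ent(U|\xi_0,\xi_n^{\Lambda_R})\big)
&=\sum_{v\in J}\big(\Ent(U_v)-\Ent(U_v|\xi_0,\xi_n^{v+\Lambda_R})\big)\\
&\le I\big((U_v)_{v\in J};\xi_n^{\Lambda_{L+R}}\,\big|\,\xi_0\big)\\
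&\le I\big(\omega^1,\dots,\omega^k;\xi_n^{\Lambda_{L+R}}\,\big|\,\xi_0\big).
\end{align*}
Divide by $|J|$, use (\ref{info}), and let first $L\to\infty$ and then $R\to\infty$. We obtain
\[
\Ent(U)-\Ent(U|\xi_0,\xi_n)\le(2r+1)^d(a_n-a_{n-k}).
\]
The right side tends to $0$ as $n\to\infty$. By Pinsker's inequality, $E(U|\xi_0,\xi_n)\to E(U)$ in $\LL^1$. The products $g(\xi_0)U$, with $g$ bounded, span a dense subspace of $\LL^1(\sigma(\xi_0,\omega^1,\dots,\omega^k))$. This proves (\ref{L2}), and hence (L).

For (O), let $\Gamma$ be the group of maps which permute the letters of $A$ at finitely many sites. Let $K$ be an invariant Borel set, and let $x$ be as in the definition of locality. Then $\mathbf{1}_K(F(x,\omega))$ is a.s.\ unchanged when one coordinate of $\omega$ is resampled, and hence also when finitely many are. So it is independent of every finite family of coordinates of $\omega$, and it is a.s.\ constant. $\square$

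\bigskip

\textbf{Proof of Proposition \ref{PropEx}.} (a) We have $E(S_n^2)=n$, and $\theta_n-\theta_0=\alpha S_n$ determines $S_n$. The chain moves along the orbits of the group generated by the rotation and the change of sign, and $P^n(x,\cdot)$ has at most $2n$ atoms. So (O) and (L) hold by Subsection 2.1. For $g(\varepsilon,\theta)=u(\varepsilon)e^{2\pi ij\theta}$ with $j\ne0$ we have $\|P^ng\|\le\|u\|\,|\cos(2\pi j\alpha)|^{n-1}\to0$. For $j=0$ the function $Pg$ is constant. By (\ref{Td}), $\T_d$ is trivial.

(b) The chain is reversible and moves along the orbits of a Bernoulli shift. It is therefore ergodic and satisfies (O). The covariance of $f(\xi_0)$ and $f(\xi_i)$ is the probability that $g_i=e$. This is summable, so (\ref{var}) holds. The translates of $x$ are a.s.\ distinct, so $\sigma(\xi_0,\xi_n)=\sigma(x,g_n)$. Let $\ell_n(h)$ be the number of $i\in\{1,\dots,n\}$ with $g_i=h$, and let $|g_n|$ be the word length. The walk visits every vertex on the geodesic from $e$ to $g_n$. Hence
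\[
\|E(S_n|\xi_0,\xi_n)\|^2=E\sum_h\big(E(\ell_n(h)|g_n)\big)^2\ge E|g_n|\ge n/4 .
\]

To see that $\T_d$ is trivial, write $\xi_{-n+j}=\eta_{N_j}$, $0\le j\le2n$. Here $\eta$ is the chain without holding, and $N_j$ is the number of heads in the first $j$ tosses of an independent fair coin. Let $Y$ be a bounded function of $\xi_{-k},\dots,\xi_k$, and let $n>k+1$. Then $(Y,\xi_{-n},\xi_n)$ is a function of $\eta$ and of the following triple: the number of heads in the first $n-k$ tosses, the next $2k$ tosses, and the number of heads in the last $n-k$ tosses. The vector $(Y\circ T,\xi_{-n},\xi_n)$ is the same function of $\eta$ and of the triple formed with outer lengths $n-k+1$ and $n-k-1$. The total variation distance between the laws of the two triples tends to $0$. So $E(Y-Y\circ T|\xi_{-n},\xi_n)\to0$ in $\LL^1$, which gives $E(Y-Y\circ T|\T_d)=0$. By ergodicity, the variables $Y-Y\circ T$ are dense among the centered variables in $\LL^2$. Thus $\T_d$ is trivial.

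(c) The chain is reversible because the law of $\kappa_1$ is symmetric in $(\varepsilon_0,\varepsilon_1)$, and $E(S_n^2)=n$. Given the signs $(\varepsilon_i)$, the variables $\zeta(j)=\theta_0(j)\theta_n(j)$ are i.i.d.\ with mean
\[
\exp(-3n-\varepsilon_0-2S_{n-1}-\varepsilon_n).
\]
By the law of large numbers, $S_{n-1}$ and $S_n$ are functions of $(\xi_0,\xi_n)$. So $\sigma(\xi_0,\xi_n)=\sigma(\xi_0,S_{n-1},\varepsilon_n,\zeta)$.

By density, it is enough to check (\ref{L2}) for a bounded function $Y$ of $\xi_0$ and of the $\varepsilon_i$ and $\kappa_i(j)$ with $1\le i\le k$ and $j\le m$. Given $(\xi_0,S_{n-1},\varepsilon_n)$, the family $(\zeta(j))_{j>m}$ is independent of $(Y,(\zeta(j))_{j\le m})$, so it can be omitted from the conditioning. Given $\xi_0$, all the $\varepsilon_i$, and $\kappa_1,\dots,\kappa_k$, the law of $(\zeta(j))_{j\le m}$ is within $me^{-(n-k)}$ of the uniform law in total variation. So this family can be omitted with an error $o(1)$ in $\LL^1$. The sign $\varepsilon_n$ is independent of the remaining variables. We are left with $E(Y|\xi_0,S_{n-1})$. This tends to $E(Y|\xi_0)$ in $\LL^1$, because a bounded even shift changes the law of $S_{n-1}-S_k$ by $o(1)$ in total variation. This proves (L).

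Finally, $P^ng\to\pi(g)$ uniformly when $g$ depends on finitely many coordinates. So the chain is ergodic, and $\T_d$ is trivial by (\ref{Td}). $\square$

\end{document}
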